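# APPROXIMATE PROJECTION CAN MAKE PROXIMAL STOCHASTIC GRADIENT OVERFIT SMOOTH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The fully projection-free proximal method (FAP) of Li, Cao and Chen replaces each projection by one normal vector and two line searches. We show that this replacement preserves the training rate but can ruin the test error. Consider $T$ steps of size $\eta$ on $n$ examples, drawn with replacement. The losses are convex, Lipschitz and $1/\eta$-smooth, the regularizer is convex and Lipschitz, and the feasible set is bounded with curvature $\mu\le 1/(4\eta)$. We first bound the training error independently of $\mu$. We then show that the usual test error bound acquires an extra term of order $\mu\eta^2\sqrt T$. This term is attained when it is at most one, $\mu\ge100$, and $(\mu\eta)^2T$ lies between $Cn\log^2n$ and $n^2/\log^2n$. In particular, with $\eta=1/\sqrt T$, there is a problem with 1-smooth losses and curvature at most $\sqrt T/4$ on which FAP has constant test error after $O(\log^2n)$ passes, while exact projection gives $O(\log n/\sqrt n)$. On this problem the projection errors evaluate a Boolean circuit that encodes the training set. Finally, a reflection step that uses one value and one gradient of the constraint removes the extra term.

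**INDEX TERMS** Projection-free optimization, proximal stochastic gradient, algorithmic stability, lower bounds.

## I. INTRODUCTION

Projection is often the most expensive part of a stochastic gradient step. For a smooth feasible set, Levy and Krause [2] proposed a cheap substitute: find where the step leaves the set, and return along the normal at that point. Li, Cao and Chen [1] combined it with a proximal step to obtain FAP. They drew two conclusions: the curvature of the set governs the speed of convergence, and the inaccuracy of the projection leaves the rate unharmed.

Both conclusions concern the objective being sampled. In learning tasks, including those of [1], this is an empirical average over a training set that is visited many times. For smooth convex losses, the passage from training error to test error rests on the nonexpansiveness of the projection [7], and the substitute need not have this property. Two questions arise:

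- How much test error can the approximate projection cause?
- Can an equally cheap step avoid that error?

We answer both for Lipschitz convex problems on a bounded set of curvature $\mu$, with $1/\eta$-smooth losses and $\mu\eta\le1/4$. The contributions are as follows.

- **Upper bound.** The expected training error of FAP is $O(\eta+1/(\eta T))$, with no dependence on $\mu$. The expected test error is at most this plus $O(\eta T/n+\mu\eta^2\sqrt T)$ (Theorem 1).
- **Lower bound.** The last term is attained throughout the parameter range (2) below (Theorem 2, the main result). For $\eta=1/\sqrt T$, this range is $C\sqrt n\log n\le\mu\le\min\{\sqrt T/4,\,n/\log n\}$. At $\mu=\sqrt T/4$ the test error is constant, even for 1-smooth losses.
- **Remedy.** Reflection in the linearized constraint is feasible and nonexpansive near the set. It removes the term and needs no line search (Theorem 3).

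Section II reviews earlier work and Section III fixes the setting. Section IV builds the hard problem, Section V proves the error bounds, and Section VI gives the remedy. Section VII concludes.

## II. RELATED WORK

### A. PROJECTION-FREE METHODS

Besides [1], [2], methods based on membership queries [3], separation queries [4] and Polyak steps [5] attain $O(\sqrt T)$ regret without projections. A regret bound controls the test error when every step uses a fresh example. It does not do so after repeated passes.

### B. STABILITY OF GRADIENT METHODS

Stability implies generalization [6]. Hardt, Recht and Singer [7] proved stability $O(\eta T/n)$ for smooth convex losses, allowing exact projections and proximal steps. Bassily et al. [8] showed that nonsmooth losses add a term of order $\eta\sqrt T$. We use their way of accumulating errors in squared distance. Momentum [9] and mirror maps [10] can cause instability on smooth objectives. Instability alone, however, does not imply a large test error.

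### C. OVERFITTING IN CONVEX LEARNING

Feldman [11] used codes to construct empirical minimizers with large test error, and our penalty follows his idea. Gradient descent can reach such points [12], [13]. The plan of recording the sample in the iterate and then moving to a bad minimizer appears in [13], [14].

The closest result is that of Vansover-Hager, Koren and Livni [14], who show that multi-pass stochastic gradient overfits quickly on nonsmooth losses. By [7], this cannot happen when all steps are nonexpansive and $\eta T\ll n$. In our problem the gradient and proximal steps are nonexpansive, so the approximate projection alone must amplify the dependence on the data. We make it evaluate the encoder of Spielman [16]. Chatziafratis, Roughgarden and Wang [15] simulated computations by online gradient descent on a designed sequence of examples. Here the examples are independent and are drawn at random.

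## III. PRELIMINARIES

### A. NOTATIONS

Norms are Euclidean, logarithms are natural, and $e_k$ is a coordinate vector. All constants, including those in $O(\cdot)$, are absolute.

The feasible set is $\mathcal X=\{h\le0\}\ne\emptyset$, where $h:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth with $L>0$. As in [1], $\mathcal X$ has *curvature at most* $\mu$ if $\|\nabla h\|\ge L/\mu$ wherever $h=0$.

Given independent examples $\xi_1,\dots,\xi_n$ from one distribution, put
$$F(x)=\mathbb E_\xi f(x;\xi)+r(x),\qquad \hat F(x)=\frac1n\sum_{i=1}^nf(x;\xi_i)+r(x).$$
The *training error* of $x\in\mathcal X$ is $\hat F(x)-\min_{\mathcal X}\hat F$. Its *test error* is $F(x)-\min_{\mathcal X}F$.

### B. THE FULLY PROJECTION-FREE METHOD

FAP starts from a fixed $x_0\in\mathcal X$, draws indices $i_t$ independently and uniformly from $[n]$, and sets
$$b_t=\operatorname{prox}_{\eta r}\big(x_t-\eta\nabla f(x_t;\xi_{i_t})\big),\qquad x_{t+1}=\operatorname{AProj}(x_t,b_t).\tag{1}$$
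It returns $\bar x=\frac1T\sum_{t=1}^Tx_t$.

For $a\in\mathcal X$, the point $p=\operatorname{AProj}(a,b)$ equals $b$ if $b\in\mathcal X$. Otherwise it is computed as follows.

1. Find the last point $z$ of the segment $[a,b]$ that lies in $\mathcal X$.
2. Set $\nu=\nabla h(z)/\|\nabla h(z)\|$.
3. Return $p=b-\lambda\nu$, with the least $\lambda\ge0$ for which this point lies in $\mathcal X$.

This is Algorithm 2 of [1]. As in the analysis there, both line searches are exact.

## IV. A PROBLEM ON WHICH FAP EVALUATES A CIRCUIT

AProj takes its direction from the face through which the step exits, and its length from the face on which it lands. When these faces differ, it can change one coordinate by an amount that depends on two others, without disturbing those two. We turn this into a NAND gate.

Write $\kappa=\mu\eta$ and $D=\mu\eta^2\sqrt T$. Fix $\beta>0$, and assume, for a sufficiently large constant $C_0$, that
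$$n\ge3,\quad\mu\ge100,\quad\kappa\le\tfrac14,\quad D\le1,\quad C_0\,n\log^2n\le\kappa^2T\le\frac{n^2}{\log^2n}.\tag{2}$$
These conditions force $n\ge C_0$. The other constants below do not depend on $C_0$.

### A. INSTANCE DESIGN

**The circuit.** We use the following result, padding messages with zeros if necessary.

**Fact 1 (Spielman [16]):** There is a constant $\delta\in(0,1)$ such that, for every $n$, some map $\{0,1\}^{2n}\to\{0,1\}^N$ with $N=O(n)$ has two properties. Distinct inputs have images that differ in at least $\delta N$ positions. The map is computed by a bounded fan-in circuit of size $O(n)$ and depth $O(\log n)$.

Rewrite this circuit with NAND gates, whose two operands may coincide, and append the negation of each code bit. Call the resulting $m=O(n)$ gates *inner gates*. Set
$$\psi=10^{-10}\delta\kappa,\qquad\epsilon=\frac{\psi^2}{1+1800\psi^2},\qquad\sigma=\frac\eta{32},\qquad\gamma=\frac{320}\kappa .$$
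Let $M$ be the largest multiple of $N$ not exceeding $10^{-5}\delta\epsilon T$. By (2),
$$M=\Theta(\kappa^2T),\qquad m+2n\le M\le\eta^{-2}.$$

To each code bit and each negated code bit, attach $M/N$ *output gates* that negate it. Identify circuit inputs with subsets $I\subseteq[2n]$. The output word $c(I)\in\{0,1\}^{2M}$ satisfies
$$\|c(I)\|^2=M,\qquad\langle c(I),c(I')\rangle\le(1-\delta)M\quad(I\ne I').\tag{3}$$

**The examples.** Let $K=\lceil3\sqrt M\rceil$, so that $\binom K2\ge3M$ and $K^2\le16M$. An example $\xi=(i,l)$ is uniform on $[2n]\times[K]$. We call $i$ its *key* and $l$ its *label*.

Assign a gate to each unordered pair of distinct labels. Every output gate receives one pair. The remaining pairs are shared evenly among the inner gates, so each inner gate receives at least $M/(2m)$.

**The coordinates.** We work with $y=x/\sigma=(\tau,q,w)$. Here $\tau$ is a scalar, $q$ is indexed by $[K]\cup\{*\}$, and $w$ has one *wire* for each circuit input and each gate. The dimension is $O(\kappa^2T)$. We regard $c(I)$ as a vector supported on the output wires. Let
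$$P=\operatorname{conv}\{e_k+6e_l:\ k,l\in[K]\cup\{*\},\ k\ne l\},\qquad\mathcal C=\{0\}\times P\times[0,1]^{\text{wires}}.$$
A point of $\mathcal C$ with $q=e_k+6e_l$ is *clean, with state* $(k,l)$. The state will record the last two labels drawn. The starting point is clean, with state $(*,1)$ and $w=0$.

**The feasible set.** For distinct $k,l\in[K]$, let $j$ be the gate assigned to $\{k,l\}$, and let $j',j''$ be its operands. Define the *gate facets*
$$\begin{aligned}W_{kl}(y)&=-\tau+\psi\,[\,3(q_k+q_l-7)+2-w_j\,],\\ R_{kl}(y)&=-\tau+\psi\,[\,200(q_k+2q_l-13)+5-w_{j'}-w_{j''}\,].\end{aligned}$$
We count $W_{kl}=W_{lk}$ as one facet. The *ball facets* are $\langle u,y\rangle-1/\sigma$ for unit vectors $u$. With $\ell$ ranging over all facets, put
$$H(y)=\min_{y'}\Big\{\max_\ell\big[\ell(y')+\tfrac\gamma2\|\nabla\ell\|^2\big]+\tfrac1{2\gamma}\|y-y'\|^2\Big\},\qquad h(x)=\sigma H(x/\sigma).$$

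**The regularizer.** Let $r(x)=(\sigma^2/\eta)\,\tilde r(x/\sigma)$, where
$$\tilde r(y)=15\operatorname{dist}(y,\mathcal C)+\tfrac72\epsilon\,\max\Big\{0,\ \max_{k\ne l\in[K]}(w_j+q_k+q_l-7)\Big\}$$
and $j$ is again the gate of $\{k,l\}$. The function $r$ is convex, nonnegative and $\frac12$-Lipschitz.

**The losses.** For $\xi=(i,l)$, let $v_\xi$ have $q$-part $12e_l+3e_*$, entry 1 on input wire $i$, and zeros elsewhere. Define
$$B_i=\{x:\langle x/\sigma,c(I)\rangle\le(1-\delta/2)M\ \text{ for all }I\not\ni i\},$$
$$f(x;\xi)=-\tfrac1{32}\langle v_\xi,x\rangle+\chi\big(\operatorname{dist}(x,B_i)\big).$$
Here $\chi(t)=\beta t^2/2$ for $t\le1/(2\beta)$, and $\chi(t)=t/2-1/(8\beta)$ otherwise. Note that $\chi(t)\ge\frac14\min\{t,\beta t^2\}$.

The second term of $f$, the *penalty*, is a Moreau envelope of $\frac12\operatorname{dist}(\cdot,B_i)$. Since $\|v_\xi\|\le13$, each loss is convex, $\beta$-smooth and 1-Lipschitz.

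### B. TRAJECTORY ANALYSIS

**Lemma 1:** The set $\mathcal X$ lies in the unit ball and has curvature at most $\mu$. Moreover, let $\|y\|\le1/(2\sigma)$.

(a) If all gate facets are at most $-\psi/5$ at $y$, then $H(y)\le0$.

(b) If one gate facet $\ell$ vanishes at $y$ and the others are at most $-\psi/5$, then $H(y)=0$ and $\nabla H(y)=\nabla\ell$.

**Proof:** As a Moreau envelope, $H$ is convex and $1/\gamma$-smooth. For every vector $g$,
$$\max_\ell\ell(y)\le H(y)\le\max_\ell\big[\ell(y)+\tfrac\gamma2\|\nabla\ell-g\|^2\big].\tag{4}$$
The left inequality follows by keeping one facet in the definition, and the right by taking $y'=y-\gamma g$. This is the device behind smooth convex interpolation [17].

We have $\gamma\sigma=10/\mu$, so $h$ is $L$-smooth with $L=\mu/10$. By (4), $h(x)\ge\|x\|-1$. Taking $g=0$ gives $h(e_\tau/2)\le-\frac12+20/\mu\le-0.3$. By convexity, $\|\nabla h\|\ge0.3/1.5\ge L/\mu$ wherever $h=0$.

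The gradient of each gate facet is within $450\psi$ of $-e_\tau$. Use $g=-e_\tau$ for (a) and $g=\nabla\ell$ for (b). For a gate facet, the quadratic term in (4) is at most $\frac\gamma2(900\psi)^2\le\psi/5$. For a ball facet it is at most $9\gamma/2\le1/(2\sigma)$. Hence $H(y)\le0$. In case (b), the affine minorant $\ell$ therefore touches $H$ at $y$, which identifies the gradient. ∎

Clean points have norm at most $\sqrt{37+3M}\le2/\eta$. Every point to which we apply Lemma 1 is within distance 1 of their convex hull, so the norm condition always holds.

Write $[\cdot]$ for clipping a real number to $[0,1]$.

**Lemma 2:** Run FAP with the penalty omitted. Then the iterates can be assigned states so that the following holds. Suppose the current state is $(k',k)$ and the example $(i,l)$ is drawn. Input wire $i$ becomes 1, and the other input wires are unchanged. Furthermore:

- If $l=k$, the new state is $(*,l)$ and every gate wire is clipped.
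- If $l\ne k$, the new state is $(k,l)$ and the gate $j$ of $\{k,l\}$ *fires*. All other gate wires are clipped, and then
$$w_j\leftarrow\big[w_j-\tfrac72\epsilon\big]+\epsilon\,(5-w_{j'}-w_{j''}).\tag{5}$$

**Proof:** AProj commutes with scaling, so we use the coordinates $y$. At a clean point with state $(k,l)$, direct substitution gives
$$\begin{gathered}W_{kl}\in[\psi,2\psi],\qquad R_{kl}\in[3\psi,5\psi],\\ \text{every other }W\in[-20\psi,-\psi],\qquad\text{every other }R\le-195\psi.\end{gathered}\tag{6}$$
If $k=*$, the second line applies to all gate facets.

We maintain two invariants for the iterate $a$.

1. It is feasible, $0\le\tau\le5\psi$, and $(q,w)$ is within $22\psi^2$ of the corresponding part of a clean point with the same state.
2. Every $W$ lies in $[-26\psi,-\psi/2]$ at $a$. The facet $R$ of its own state, if there is one, vanishes. Every other $R$ is at most $-195\psi$.

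They hold initially by (6) and Lemma 1(a).

*The proximal step.* This step minimizes $\frac12\|y-a-v_\xi\|^2+\tilde r(y)$. If $l=k$, let $g=0$. Otherwise let $g$ be the gradient of $\frac72\epsilon(w_j+q_k+q_l)$. Let $b$ be the clean point with the new state whose wires are the clipped wires of $a+v_\xi-g$.

We claim that $b$ is the minimizer. The vector $g$ is a subgradient at $b$ of the second term of $\tilde r$. It thus suffices to show that $a+v_\xi-g-b$ is normal to $\mathcal C$ at $b$ and has norm at most 15.

Normality is clear for $\tau$ and $w$. Up to an error of norm at most $30\psi^2$, the $q$-part is
$$e_{k'}+5e_k+6e_l+3e_*\quad(l\ne k),\qquad e_{k'}+2e_*+12e_l\quad(l=k).$$
The largest entry is at $l$. The second largest is at $k$ in the first case and at $*$ in the second. Both gaps are at least 1, even if $k'\in\{l,*\}$. Hence the vertex of the new state maximizes this linear functional on $P$, which proves normality. The $q$-part has norm at most 13 and the rest has norm at most 2. The claim follows.

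If $l=k$, then $b$ is feasible by (6) and Lemma 1(a). It is the next iterate and satisfies both invariants. Assume from now on that $l\ne k$. Then $b$ is infeasible by (4) and (6).

*The exit point.* By (6) and the second invariant, $W_{kl}$ vanishes at $z=a+t(b-a)$ for some $t\in[\frac15,\frac{26}{27}]$. The old state is not $(k,l)$, so
$$R_{kl}(z)\le-\tfrac{195}{27}\psi+5\psi\le-2\psi.$$
Each remaining gate facet is at most 0 at $a$ and at most $-\psi$ at $b$, hence at most $-\psi/5$ at $z$. Lemma 1(b) gives $H(z)=0$ and $\nabla H(z)=\nabla W_{kl}$. Since $W_{kl}>0$ beyond $z$, this is the last feasible point of the segment.

*The landing point.* We have $\langle\nabla R_{kl},\nabla W_{kl}\rangle=1+1800\psi^2$. Along the ray from $b$ in direction $-\nabla W_{kl}$, the facet $R_{kl}$ therefore stays positive until
$$p=b-\lambda\nabla W_{kl},\qquad\lambda=\frac{R_{kl}(b)}{1+1800\psi^2}\in[2.9\psi,5\psi].$$
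This move sets $\tau=\lambda$ and changes $(q,w)$ by $\sqrt{19}\,\psi\lambda\le22\psi^2$ in norm. So every gate facet satisfies $|\ell(p)-\ell(b)+\lambda|\le10^4\psi^3$. With (6), this gives the second invariant at $p$.

By Lemma 1(b), $p$ is feasible. It is thus the output of AProj, and the first invariant holds too. The only wire changed by the move is $w_j$, which increases by $\psi\lambda=\epsilon(5-w_{j'}-w_{j''})$. ∎

**Lemma 3:** Let $S$ be the set of keys in the training set. With probability at least $0.9$, the run without the penalty satisfies both of the following.

(a) $\langle y_t,c(I)\rangle\le(1-\delta/2)M$ for all $t\le T$ and all $I\ne S$.

(b) $\langle y,c(S)\rangle\ge(1-\delta/4)M$ for $y=\bar x/\sigma$ and for $y=y_T$.

**Proof:** By Lemma 2, wires stay in $[0,1+5\epsilon]$. Evaluate the circuit on $S$. Call a wire *correct* if it is at least 1 when its Boolean value is 1, and at most $3\epsilon$ when its Boolean value is 0.

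Suppose the operands of gate $j$ remain correct. By (5), a firing produces a new value $w_j^+$ with
$$\begin{aligned}w_j^+&\le\max\{w_j-\epsilon/2,\ 3\epsilon\}&&\text{if the Boolean value is }0,\\ w_j^+&\ge\min\{w_j+\epsilon/4,\ 1\}&&\text{if the Boolean value is }1.\end{aligned}\tag{7}$$
Between firings the wire is only clipped. It is therefore permanently correct after $\lceil4/\epsilon\rceil$ firings.

By (2), $K\le n/(16\log n)$. A Chernoff bound shows that, with probability at least $1-1/n$, every label has frequency at least $1/(2K)$ in the training set. Fix such a training set. In two consecutive steps, the second fires a given output gate with probability at least $1/(32M)$, and a given inner gate with probability at least $1/(64m)$. Disjoint pairs of steps give independent trials.

After $\lceil2n\log n\rceil$ steps, all examples have been drawn except with probability $1/n$. The input wires are then permanently correct. Next allot $\lceil1024\,m\log n/\epsilon\rceil$ pairs of steps to each of the $O(\log n)$ levels of inner gates, in order. By a Chernoff bound, a gate fires fewer than $\lceil4/\epsilon\rceil$ times in its window with probability at most $n^{-2}$.

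Thus, with probability $1-O(1/n)$, all inner gates are permanently correct from a deterministic time $T_0=O(n\log^2n/\epsilon)$ onward. For large $C_0$,
$$5\epsilon T_0\le\delta M/4,\qquad\text{and hence}\qquad T_0\le\delta T/8.$$

Up to time $T_0$, the sum of the output wires is at most $5\epsilon T_0$, which gives (a) for these times. Afterward, (7) shows that an output wire with Boolean value 0 never exceeds the larger of $3\epsilon$ and its value at $T_0$. By (3),
$$\langle y_t,c(I)\rangle\le(1-\delta)M+5\epsilon M+5\epsilon T_0\le(1-\delta/2)M.$$
This proves (a).

For each of the $M$ output gates $o$ with Boolean value 1, let $U_o$ be the number of steps after $T_0$ until it has fired $\lceil4/\epsilon\rceil$ more times. Continue the draws beyond $T$ if necessary. Conditionally on the past, $\mathbb EU_o\le320M/\epsilon$. By Markov's inequality and the choice of $M$, we have $\sum_oU_o\le\delta MT/8$ with conditional probability at least $0.95$.

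Both the time average and the final value of wire $o$ are at least $1-(T_0+U_o)/T$. Summing over $o$ proves (b). The total failure probability is at most $0.05+O(1/n)\le0.1$. ∎

## V. TRAINING AND TEST ERROR ANALYSIS

We now return to general problems.

**Assumption 1:**

- The losses and $r$ are convex and 1-Lipschitz on $\mathbb R^d$.
- The losses are $\beta$-smooth, with $\beta\eta\le1$.
- The set $\mathcal X$ lies in the unit ball and has curvature at most $\mu$, with $\mu\eta\le1/4$.

We need two standard facts about smooth sets (see [18]). At a boundary point $z$ with unit normal $\nu$, smoothness of $h$ gives
$$\langle\nu,v\rangle+\tfrac\mu2\|v\|^2\le0\ \Longrightarrow\ z+v\in\mathcal X.\tag{8}$$
For a second such pair $(z',\nu')$, it follows that $z'+(\nu-\nu')/\mu\in\mathcal X$. Applying the supporting inequality at $z$ and adding the symmetric inequality yields
$$\langle\nu-\nu',z-z'\rangle\ge\|\nu-\nu'\|^2/\mu.\tag{9}$$

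Lemma 1 of [1] bounds the increase in distance under AProj by $\mu\|a-b\|^2$. The next lemma shows that this error adds in squares.

**Lemma 4:** Let $a\in\mathcal X$, $b\notin\mathcal X$ and $\|b-a\|\le\rho\le1/\mu$. Put $\Delta=\mu\rho^2$. Then $p=\operatorname{AProj}(a,b)$ exists, $\langle\nu,b-a\rangle\ge0$, and $\lambda=\langle\nu,b-z\rangle+\theta$ with $0\le\theta\le\Delta$. For every $x\in\mathcal X$,
$$\langle\nu,p-x\rangle\ge-\Delta,\qquad\|p-x\|^2\le\|b-x\|^2+\Delta^2.$$
Also $\lambda\le2\rho$ and $\|p-z\|\le\sqrt2\rho$.

**Proof:** Since $h>0$ beyond $z$ on the segment, $\langle\nu,b-a\rangle\ge0$. Hence $u=b-\langle\nu,b-z\rangle\nu$ is the projection of $b$ onto the supporting halfspace at $z$. Points of the ray before $u$ are infeasible.

We have $u-z\perp\nu$, $\|u-z\|\le\rho$ and $\Delta\le\rho$. So (8) gives $u-\Delta\nu\in\mathcal X$, and $p=u-\theta\nu$ with $0\le\theta\le\Delta$. The remaining claims follow from $\langle\nu,u-x\rangle\ge0$ and $\|u-x\|\le\|b-x\|$. ∎

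**Lemma 5:** Let $a,a'\in\mathcal X$, and let $s=b-a$ and $s'=b'-a'$ have norm at most $\rho\le1/\mu$. With $\Delta=\mu\rho^2$, the outputs of AProj satisfy
$$\|p-p'\|^2\le\|b-b'\|^2+\tfrac12\|s-s'\|^2+(18\Delta)^2.$$

**Proof:** Set $\lambda=0$ for a feasible $b$, and likewise for $b'$. We may assume $\lambda\ge\lambda'$ and $\lambda>0$. If $\lambda'=0$, put $\nu'=\nu$. Let
$$e=\lambda\nu-\lambda'\nu'=(\lambda-\lambda')\nu+\lambda'(\nu-\nu'),\qquad J=-\lambda'\langle\nu-\nu',p-p'\rangle.$$
Then $b-b'=p-p'+e$ and $\lambda-\lambda'\le\|e\|$. Lemma 4 gives
$$\|p-p'\|^2-\|b-b'\|^2\le-\|e\|^2+2\Delta\|e\|+2J.\tag{10}$$
If $J\le0$, the right side is at most $\Delta^2$.

Suppose $J>0$, so that both $b$ and $b'$ are infeasible. The vector $v=(p-z)-(p'-z')$ has norm at most $3\rho$. By (9),
$$J\le\lambda'\|\nu-\nu'\|\big(\|v\|-\|\nu-\nu'\|/\mu\big).$$
Consequently $\|\nu-\nu'\|\le3\mu\rho$ and $J\le3\mu\rho\lambda'\|v\|$.

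Write $b-z=\alpha s$ and $b'-z'=\alpha's'$ with $\alpha,\alpha'\in[0,1]$. Then $v=\alpha s-\alpha's'-e$, so
$$\|v\|\le\|s-s'\|+\|e\|+\rho|\alpha-\alpha'|.$$
To control the last term, let $\omega=\langle\nu,s\rangle$ and $\omega'=\langle\nu',s'\rangle\ge0$. We have $|\omega-\omega'|\le\|s-s'\|+3\Delta$ and $\lambda'\le\omega'+\Delta$. Moreover,
$$(\alpha-\alpha')\omega'=(\lambda-\lambda')-(\theta-\theta')-\alpha(\omega-\omega').$$
Hence $\lambda'|\alpha-\alpha'|\le\|e\|+\|s-s'\|+5\Delta$. Using $\lambda'\le2\rho$, we obtain
$$J\le3\Delta\big(3\|e\|+3\|s-s'\|+5\Delta\big).$$
The right side of (10) is now at most
$$-\|e\|^2+20\Delta\|e\|+18\Delta\|s-s'\|+30\Delta^2\le\tfrac12\|s-s'\|^2+292\Delta^2.\qquad∎$$

**Theorem 1:** Under Assumption 1, FAP is well defined and
$$\mathbb E\big[\hat F(\bar x)-\min_{\mathcal X}\hat F\big]\le\frac2{\eta T}+8\eta,\tag{11}$$
$$\mathbb E\big[F(\bar x)-\min_{\mathcal X}F\big]\le\frac2{\eta T}+8\eta+\frac{12\eta T}n+72\mu\eta^2\sqrt T.\tag{12}$$
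Suppose AProj is replaced by a nonexpansive map from $\{b:\operatorname{dist}(b,\mathcal X)\le2\eta\}$ to $\mathcal X$ that fixes every point of $\mathcal X$, such as the exact projection. Then (11) holds, and (12) holds without its last term.

**Proof:** Write $f_t=f(\cdot;\xi_{i_t})$. We have $b_t=x_t-\eta(\nabla f_t(x_t)+g_t)$ with $g_t\in\partial r(b_t)$. Thus Lemmas 4 and 5 apply with $\rho=2\eta$ and $\Delta=4\mu\eta^2\le\eta$.

For $x\in\mathcal X$, convexity and the Lipschitz bound give $\langle g_t,x_t-x\rangle\ge r(x_t)-r(x)-4\eta$. Expanding $\|b_t-x\|^2$ and applying Lemma 4, we get
$$\|x_{t+1}-x\|^2\le\|x_t-x\|^2-2\eta\big[(f_t+r)(x_t)-(f_t+r)(x)\big]+16\eta^2.$$
Take $x$ to minimize $\hat F$ and sum over $t=1,\dots,T$, using one extra step for the analysis. Averaging over the indices and applying Jensen's inequality gives (11).

For (12), run FAP with the same indices on two training sets that differ in one example. Let $\Gamma_t$ be the distance between the iterates. When a common example is drawn, the gradient step and the proximal step are both firmly nonexpansive. Hence
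$$\|b_t-b_t'\|^2\le\Gamma_t^2-\tfrac12\|(b_t-x_t)-(b_t'-x_t')\|^2,$$
and Lemma 5 gives $\Gamma_{t+1}^2\le\Gamma_t^2+(18\Delta)^2$. When the differing example is drawn, each iterate moves by at most $3\rho$, so $\Gamma_{t+1}\le\Gamma_t+12\eta$.

Let $N_t$ count the draws of the differing example in the first $t$ steps. Induction gives $\Gamma_t\le12\eta N_t+18\Delta\sqrt t$, and therefore
$$\mathbb E\|\bar x-\bar x'\|\le12\eta T/n+72\mu\eta^2\sqrt T.$$
By [7, Theorem 2.2], if replacing one example changes the expected loss at every test example by at most some amount, then the expected gap between population and empirical loss is at most that amount. The losses are 1-Lipschitz, $r$ cancels in $F-\hat F$, and $\mathbb E\min\hat F\le\min F$. This proves (12).

A nonexpansive replacement satisfies $\|p-x\|\le\|b-x\|$ and $\|p-p'\|\le\|b-b'\|$, so the same argument applies with $\Delta=0$. ∎

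**Insight 1:** Once $\mu\eta\le1/4$, the curvature drops out of the training bound.

**Theorem 2:** There are constants $c,C_0>0$ with the following property. For all parameters satisfying (2) and all $0<\beta\le1/\eta$, there are a problem satisfying Assumption 1, in dimension $O(\mu^2\eta^2T)$, and a starting point such that, with probability at least $0.9$, FAP satisfies
$$F(\bar x)-\min_{\mathcal X}F\ \ge\ c\min\{D,\beta D^2\}-\eta,\qquad D=\mu\eta^2\sqrt T.$$
The same bound holds for the last iterate. For $\beta=1/\eta$, the right side is at least $cD/2$.

**Proof:** Take the problem of Section IV and the event of Lemma 3. If $i\in S$, every set $I\not\ni i$ differs from $S$. By Lemma 3(a), the run without the penalty stays in $B_i$ for all $i\in S$. The penalty of every training example has zero gradient there. By induction, the actual run coincides with that run.

If $i\notin S$, the set $I=S$ occurs in the definition of $B_i$. Lemma 3(b) and (3) give
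$$\operatorname{dist}(\bar x,B_i)\ge\sigma\delta\sqrt M/4=\Omega(D).$$
At least half of the $2n$ keys lie outside $S$. The population penalty at $\bar x$ is thus at least $c\min\{D,\beta D^2\}$.

Along the run, $\langle v_\xi,y_t\rangle\le80$ for every $\xi$. The linear part of each loss at $\bar x$ is therefore at least $-\eta/10$. Also $r\ge0$ and $F(x_0)\le0$. This proves the bound, and the argument for $x_T$ is identical.

Finally, $D/\eta=\kappa\sqrt T\ge\sqrt{C_0}$. This gives the last claim for large $C_0$. ∎

The next two statements use the step size $\eta=1/\sqrt T$ of [1] and assume that $n$ is sufficiently large.

**Corollary 1:** Let $T=\lceil16C_0n\log^2n\rceil$ and $\mu=\sqrt T/4$. There is a problem satisfying Assumption 1 with 1-smooth losses, in dimension $O(n\log^2n)$, on which:

- FAP has expected training error at most $10/\sqrt T$;
- FAP has test error $\Omega(1)$ with probability at least $0.9$;
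- the same method with exact projection has expected test error $O(\log n/\sqrt n)$.

**Proof:** Here $\kappa=D=1/4$ and (2) holds. Apply Theorems 1 and 2 with $\beta=1$. ∎

**Corollary 2:** Let $\sqrt{C_0n}\log n\le\mu\le n/\log n$ and $16\mu^2\le T\le\mu n$. The worst-case expected test error of FAP under Assumption 1 with $\beta=1/\eta$ is $\Theta(\mu/\sqrt T)$.

**Proof:** Here $\kappa^2T=\mu^2$ and $D=\kappa=\mu/\sqrt T$, so (2) holds and Theorem 2 gives the lower bound. Every term of (12) is $O(D)$. ∎

**Tightness.** In the range (2), the last term of (12) cannot be reduced by more than a constant factor.

A nonsmooth regularizer is not essential to the lower bound. Let $r_\eta$ be the Moreau envelope of $r$ with parameter $\eta$. Add $r_\eta(x+\sigma v_\xi)$ to the loss of $\xi$ and drop the regularizer. Wherever the penalty vanishes, a gradient step on the new loss equals $\operatorname{prox}_{\eta r}(x+\sigma v_\xi)$, so the run is unchanged on the event of Lemma 3. The added term is nonnegative, and it is at most $\eta/4$ at $x_0$. The lower bound therefore also holds for the non-proximal method of [2], with 2-Lipschitz, $2/\eta$-smooth losses. Gradient steps on these losses are still nonexpansive.

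**Insight 2:** An approximate projection can preserve the optimal training rate and still cause a constant test error.

## VI. A PROJECTION-FREE STEP THAT GENERALIZES

Define $\operatorname{Ref}(b)=b$ for $b\in\mathcal X$, and otherwise
$$\operatorname{Ref}(b)=b-\frac{2h(b)}{\|\nabla h(b)\|^2}\nabla h(b).$$
This is Polyak's step [19] with relaxation factor 2. Unrelaxed steps toward a tightened constraint are used in [5]. Bauschke et al. [20] study when the unrelaxed step is nonexpansive and give a criterion on the real line. With factor 2, the Jacobian factorizes in every dimension.

**Theorem 3:** Let $\mathcal X$ have curvature at most $\mu$. On $\{b:\operatorname{dist}(b,\mathcal X)\le1/(2\mu)\}$, the map Ref is nonexpansive and takes values in $\mathcal X$. Under Assumption 1, the iteration $x_{t+1}=\operatorname{Ref}(b_t)$ therefore satisfies (11), and satisfies (12) without its last term.

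**Proof:** Let $U$ be the open convex set where $\operatorname{dist}(\cdot,\mathcal X)<1/\mu$. Take $b\in U\setminus\mathcal X$, let $u$ be its exact projection, and put $g=\nabla h(b)$. The vector $b-u$ is a positive multiple of $\nabla h(u)$, so convexity gives
$$(L/\mu)\|b-u\|\le h(b)\le\|g\|\,\|b-u\|.$$
Thus $\|g\|\ge L/\mu$, and $\zeta=2h(b)/\|g\|^2$ satisfies $\zeta L\le2\mu\|b-u\|<2$. By smoothness,
$$h(b-\zeta g)\le(\zeta L-1)\,h(b).$$
The right side is nonpositive when $\|b-u\|\le1/(2\mu)$, which proves feasibility.

On $U$ we can write
$$\operatorname{Ref}(b)=b-\frac{2\max\{h(b),0\}}{\max\{\|\nabla h(b)\|^2,L^2/\mu^2\}}\nabla h(b),$$
so Ref is locally Lipschitz. Its Jacobian is the identity in the interior of $\mathcal X$, and the boundary has measure zero. At almost every point of $U\setminus\mathcal X$, the Hessian $A$ of $h$ exists and satisfies $0\preceq A\preceq L\,\mathrm{Id}$. Differentiation there gives the Jacobian
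$$\Big(\mathrm{Id}-\frac{2gg^\top}{\|g\|^2}\Big)(\mathrm{Id}-\zeta A).$$
The first factor is orthogonal and the second has norm at most 1. A locally Lipschitz map on an open convex set whose Jacobian has norm at most 1 almost everywhere is nonexpansive.

Since $2\eta\le1/(2\mu)$ under Assumption 1, the last part of Theorem 1 applies. ∎

## VII. CONCLUSION AND FUTURE WORK

Under Assumption 1, the curvature can be removed from the training bound of FAP. It enters the test bound through the term $\mu\eta^2\sqrt T$, which is sharp in the range (2). The reflection step avoids this term with a single evaluation of the constraint and its gradient.

The lower bound uses a purpose-built feasible set and needs $(\mu\eta)^2T\ge C_0n\log^2n$. The worst-case test error below this threshold remains open. It is also open whether overfitting can occur on ellipsoids, or when AProj is refined with a fixed number of further normal vectors.
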